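\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{The Precision Needed to Observe a Sparse State of a Rotationally Invariant Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
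\maketitle

\begin{abstract}
A linear system has $n$ states, $p$ outputs and a $K$-sparse initial state. Dai and Y\"uksel showed that, for rotationally invariant system matrices, order $K\log(n/K)$ linearly independent exact measurements recover the state, whatever the singular values of the state transfer matrix. We determine how accurate the measurements have to be. Let $a_1,\dots,a_n$ be the squared singular values, scaled to have mean one. We assume that they are bounded, and that the number of those bounded away from zero exceeds $2K$ by a constant fraction of $n$. The observation matrix has orthonormal rows, and $p$ is at most a small multiple of $n$. Then, with high probability, the best decoder amplifies worst-case relative measurement errors by the factor $\exp(G+O(\sqrt{G\log n}+\log n))$, where $e^{-2pG}$ is the elementary symmetric mean of order $2K$ of the $a_i$. The lower bound holds even if the output is observed at all times. The exponent $G$ is of order $vK^2/(pn)$, where $v$ is the variance of the $a_i$. Under these assumptions, polynomial accuracy is therefore enough if and only if $vK^2=O(pn\log n)$.
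\end{abstract}

\section{Introduction}\label{sec:intro}

An initial state with few non-zero components can be identified from far fewer observations than classical observability theory asks for. Dai and Y\"uksel \cite{DY} proved this for a stochastic model in which the distributions of the state transfer matrix and of the observation matrix are invariant under left and right rotations. In that model, $\ell_1$-minimization recovers a $K$-sparse state once the observability matrix has rank of order $K\log(n/K)$. The singular values of the dynamics play no role. The authors point to this as an advantage over the analysis in \cite{WSV}, which is best suited to nearly orthogonal dynamics.

Their theorem is about exact observations of exactly sparse states, and they suggest a robust formulation as an extension. In this paper, we determine how far the theorem can be made robust. The singular values then become decisive. Suppose that the squared singular values $a_1,\dots,a_n$ have mean one and are bounded, and that sufficiently many are bounded away from zero. Suppose also that the number $p$ of outputs is at most a small multiple of $n$. We show that the tolerable relative error in the observations is
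\[
\left(\frac{e_{2K}(a_1,\dots,a_n)}{\binom{n}{2K}}\right)^{1/(2p)}=e^{-G},
\]
up to a factor $\exp(O(\sqrt{G\log n}+\log n))$, where $e_j$ is the $j$-th elementary symmetric polynomial. No decoder and no choice of observation times does better. For Gaussian dynamics and $K=o(n)$, the exponent is $(1+o(1))K^2/(pn)+O(\log n)$. Thus $O(\log n)$ reliable bits per sample reach sparsity of order $\sqrt{pn\log n}$ and no further, although the noiseless theorem reaches sparsity of order $n$.

Section \ref{sec:problem} formulates the problem and reviews related work, and Section \ref{sec:prelim} collects the known results that we use. Section \ref{sec:det} gives two inequalities that hold for every system. Section \ref{sec:stoch} states the results for the stochastic model. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}

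We consider the system
\begin{equation}
\bx_{t+1}=\bA\bx_t,\qquad \bm{y}_t=\bC\bx_t+\bm{w}_t,\qquad \|\bm{w}_t\|\le\varepsilon\|\bC\bA^t\|, \label{eq:system}
\end{equation}
with $\bA\in\R^{n\times n}$ and $\bC\in\R^{p\times n}$. Here $\|\cdot\|$ is the Euclidean or the operator norm. The decoder knows $\bA$, $\bC$ and $\varepsilon$. It receives $\bm{y}_t$ for $t$ in a set $\cT\subset\mathbb{Z}_+$, which may be infinite.

The number $\|\bC\bA^t\|$ is the range of the output at time $t$ over initial states in the unit ball. Hence $\varepsilon$ is a relative error, and $\log_2(1/\varepsilon)$ counts the reliable bits in a sample. Like the noiseless problem, this formulation is unchanged when $\bA$ is multiplied by a non-zero scalar. In particular, no stability assumption is involved.

As in \cite{DY}, a vector is $K$-sparse if it has at most $K$ non-zero coordinates in a fixed and known orthonormal basis $\bm{B}$.

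\begin{defn}
The \emph{margin} of order $K$ for the observation times $\cT$ is
\[
\mu_K(\cT)=\min\{N_{\cT}(\bx):\ \bx\text{ is $2K$-sparse},\ \|\bx\|=1\},\qquad
N_{\cT}(\bx)=\sup_{t\in\cT}\frac{\|\bC\bA^t\bx\|}{\|\bC\bA^t\|},
\]
with the convention $0/0=0$.
\end{defn}

The margin is at most $1$ and increases with $\cT$. The worst-case error of the best decoder for $K$-sparse states lies between $\varepsilon/\mu_K$ and $2\varepsilon/\mu_K$. Indeed, any $K$-sparse vector consistent with the data is within $2\varepsilon/\mu_K$ of $\bx_0$. Conversely, a minimizer scaled to length $2\varepsilon/\mu_K$ is the difference of two $K$-sparse states, and the average of their outputs is consistent with both. Our problem is to find $\log(1/\mu_K)$.

Sanandaji, Wakin and Vincent \cite{SWV} observed that \cite{DY} does not cover noise. They proved robust recovery through the restricted isometry property, for scaled unitary and certain symmetric $\bA$. Joseph and Murthy \cite{JM} gave further sufficient conditions of this type, which deteriorate with the condition number of $\bA$. In the other direction, Pasqualetti, Zampieri and Bullo \cite{PZB} and Olshevsky \cite{Ols} bounded the smallest eigenvalue of a Gramian from above. Their bounds use the location of the eigenvalues of $\bA$ and the conditioning of its eigenvectors. For random $\bA$ and a single input, Ballarin, Grigoryeva and Ortega \cite{BGO} studied the ill-conditioning of Krylov matrices numerically and proposed a law for its rate. Limiting Gramian spectra for Gaussian dynamics are studied in \cite{ZV}. We are not aware of earlier matching upper and lower bounds for the model of \cite{DY}.

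\section{Preliminaries and Compressive Sensing}\label{sec:prelim}

Logarithms are natural. The singular values of a matrix $\bm{Z}$ are $\sigma_1(\bm{Z})\ge\sigma_2(\bm{Z})\ge\cdots$, padded with zeros. We write $\pi_j(\bm{Z})=\sigma_1(\bm{Z})\cdots\sigma_j(\bm{Z})$. This is the norm of the $j$-th exterior power of $\bm{Z}$, so it is submultiplicative. The observability matrix of the first $m$ instants is
\[
\bO_m(\bA,\bC)=\left[\bC^T,(\bC\bA)^T,\dots,(\bC\bA^{m-1})^T\right]^T,
\]
abbreviated $\bO_m$. A random subspace is \emph{isotropic} if its distribution is invariant under rotations. The orthogonal projection onto a subspace $F$ is $\bm{\Pi}_F$.

The number of measurements needed by $\ell_1$-minimization is governed by the following theorem of Kashin, Garnaev and Gluskin; see \cite[Ch.~9 and 10]{FR}.

\begin{thm}\label{thm:KGG}
There are absolute constants $c,c'>0$ such that the following hold for $1\le d<n$. With probability at least $1-2e^{-cd}$, all vectors $\bx$ in an isotropic subspace of codimension $d$ satisfy $\|\bx\|\le c'\sqrt{\log(en/d)/d}\,\|\bx\|_1$. Every subspace of codimension at most $d$ contains an $\bx\ne\bm{0}$ with $\|\bx\|\ge c\min\{1,\sqrt{\log(en/d)/d}\}\,\|\bx\|_1$.
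\end{thm}

We use two further probabilistic facts. If $F$ is isotropic of dimension $d$ and $\bx$ is a fixed unit vector, then \cite[Lemma 2.2]{DG} gives
\begin{equation}
\Pr(\|\bm{\Pi}_F\bx\|\le\tau)\le(en\tau^2/d)^{d/2}. \label{eq:DG}
\end{equation}
If $\bQ$ is uniform on $SO(n)$, $n\ge3$, and $f$ is $\lambda$-Lipschitz in the Frobenius norm, then \cite[Ch.~5]{Meckes}
\begin{equation}
\E\, e^{u(f(\bQ)-\E f(\bQ))}\le e^{c'u^2\lambda^2/n}\qquad(u\in\R) \label{eq:conc}
\end{equation}
for an absolute constant $c'$.

For non-negative numbers $a_1,\dots,a_n$, let $e_j$ be their $j$-th elementary symmetric polynomial and let $M_j=e_j/\binom{n}{j}$. Newton's inequalities state that the sequence $M_j$ is log-concave, and Maclaurin's inequalities give $M_j\le M_1^j$ \cite[Sec.~2.22]{HLP}.

\section{The Deterministic Model}\label{sec:det}

This section relates weakly observed directions to the contraction of volumes. If one step of the dynamics shrinks every $j$-dimensional volume by a large factor, then $p$ outputs can compensate only by resolving the $p$-th root of that factor.

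\begin{prop}\label{prop:rate}
Let $\bA\in\R^{n\times n}$ and $\bC\in\R^{p\times n}$ with $\|\bC\|\le1$. Suppose that $1\le j\le n$ and $\pi_j(\bA)\le1/2$. Then, for every $m\ge1$,
\[
\prod_{i=j+1}^{j+p}\sigma_i(\bO_m)^2\le2(2n)^p\,\pi_j(\bA)^2 .
\]
\end{prop}
\begin{IEEEproof}
See Section \ref{sub:rate}.
\end{IEEEproof}

\begin{rem}
The bound does not depend on $m$, although $\bA$ may be unstable. It is analogous to the data-rate theorems of networked control \cite{TM,NE}, which compare a channel rate with the expansion of volumes.
\end{rem}

For a non-normal matrix, $\pi_j(\bA)$ can be much larger than the long-run growth rate of volumes. The next proposition provides well-conditioned coordinates in which $\pi_j$ is controlled by a determinant. Its proof uses the classical spectral factorization given by the Riccati equation of the Kalman filter \cite{AM}.

\begin{prop}\label{prop:kalman}
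For every $\bm{Z}\in\R^{n\times n}$ there is an invertible $\bm{T}$ with $\|\bm{T}\|\,\|\bm{T}^{-1}\|\le2n$ such that, for all $1\le j\le n$,
\[
\pi_j(\bm{T}^{-1}\bm{Z}\bm{T})^2\le\frac1{2\pi}\int_0^{2\pi}\det\left((\bI-e^{\mathrm{i}\phi}\bm{Z})(\bI-e^{\mathrm{i}\phi}\bm{Z})^*+n^{-2}\bI\right)d\phi .
\]
\end{prop}
\begin{IEEEproof}
See Section \ref{sub:kalman}.
\end{IEEEproof}

\section{The Stochastic Model}\label{sec:stoch}

Conditionally on its singular values, a left and right rotationally invariant matrix has the form
\[
\bA=\bm{U}\bS\bm{V}^T,\qquad \bS=\mathrm{diag}(\sqrt{a_1},\dots,\sqrt{a_n}),
\]
with $\bm{U}$ and $\bm{V}$ independent and uniform on the orthogonal group. We fix $\bS$ and scale it so that $\sum_i a_i=n$. The matrix $\bC$ is independent of $\bA$ and uniform among the $p\times n$ matrices with orthonormal rows. Since $(\bm{B}^T\bA\bm{B},\bC\bm{B})$ is distributed as $(\bA,\bC)$, we take $\bm{B}=\bI$. Define
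\[
v=\frac1n\sum_{i=1}^n(a_i-1)^2,\qquad \Gamma_j=-\frac12\log M_j .
\]
Thus $\Gamma_0=\Gamma_1=0$, and the sequence $\Gamma_j$ is convex and non-decreasing.

Fix a constant $L\ge1$. For an integer $s\ge2$, we say that condition $(H_s)$ holds if
\[
\max_i a_i\le L,\qquad \#\{i:\ a_i\ge1/L\}\ge s+\frac nL,\qquad 1\le p\le\frac n{12L}.
\]
The middle requirement is automatic for small $s/n$. If $\max_ia_i\le L_0$, then at least $n/(2L_0)$ of the $a_i$ are at least $1/2$, so it holds with $L=4L_0$ whenever $s\le n/(4L_0)$.

From now on, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $L$, and $n$ is large in terms of $L$. \emph{With high probability} means with probability $1-O(n^{-2})$.

\subsection{Volumes under Isotropic Random Matrices}

In this subsection we assume $(H_s)$ and put $j_*=s+n/(2L)$. Note that $n-j_*\ge n/(2L)$ and $v\le L$. The first lemma gives the size of $\Gamma_j$.

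\begin{lem}\label{lem:means}
For $1\le j\le j_*$, we have $\Gamma_{j+1}-\Gamma_j=\Theta(vj/n)$ and $\Gamma_{j+1}-\Gamma_j=(1+O(j/n))\,vj/(2n)$. In particular, $\Gamma_j=\Theta(vj^2/n)$ for $2\le j\le j_*$.
\end{lem}
\begin{IEEEproof}
Let $e^{(ik)}_{j-1}$ denote the elementary symmetric polynomial with $a_i$ and $a_k$ omitted. Comparing monomials gives the classical identity
\[
(n-j)e_1e_j-n(j+1)e_{j+1}=\sum_{i<k}(a_i-a_k)^2e^{(ik)}_{j-1}.
\]
Since $e_1=n$, it follows that
\begin{equation}
1-\frac{M_{j+1}}{M_j}=\frac{1}{n(n-j)}\sum_{i<k}(a_i-a_k)^2\,\frac{e^{(ik)}_{j-1}}{e_j}. \label{eq:muirhead}
\end{equation}
For $0\le q\le j_*$, the ratio $(q+1)e_{q+1}/e_q$ is a weighted average of the sums $\sum_{i\notin S}a_i$ over sets $S$ of size $q$. By $(H_s)$, it lies between $\max\{n-Lq,\,n/(2L^2)\}$ and $n$. Hence $e_{j-1}/e_j=(1+O(j/n))j/n$ and $M_{j+1}/M_j\ge1/(2L^2)$.

Also $e_{j-1}-2Le_{j-2}\le e^{(ik)}_{j-1}\le e_{j-1}$, where $e_{-1}=0$. So $e^{(ik)}_{j-1}=(1+O(j/n))e_{j-1}$. As $\sum_{i<k}(a_i-a_k)^2=n^2v$, the right side of (\ref{eq:muirhead}) equals $(1+O(j/n))vj/n$. Taking logarithms proves the second estimate. It implies the upper bound in the first estimate, and the lower bound when $j/n$ is below a small constant. Convexity of $\Gamma_j$ extends the lower bound to larger $j$.
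\end{IEEEproof}

\begin{lem}\label{lem:angle}
Let $E$ and $F$ be independent subspaces of dimensions $j\le d$, at least one of them isotropic. For $0<\tau\le1$,
\[
\Pr\Big(\min_{\bx\in E,\ \|\bx\|=1}\|\bm{\Pi}_F\bx\|\le\tau\Big)\le(100n/d)^{d/2}\tau^{d-j}\le10^n\tau^{d-j}.
\]
\end{lem}
\begin{IEEEproof}
By rotational invariance, we may fix $E$ and take $F$ isotropic. The unit sphere of $E$ has a $\tau$-net with at most $(3/\tau)^j$ points. Apply (\ref{eq:DG}) with $2\tau$ to each of them.
\end{IEEEproof}

The next three lemmas are proved in Sections \ref{sub:upper} to \ref{sub:growth}. The first bounds each group of $p$ consecutive singular values of an observability matrix from above. The second bounds the product of all of them from below, with the same exponents.

\begin{lem}\label{lem:upper}
With high probability, the following holds for all $1\le j\le j_*$, all $m\ge1$, all $\bC'\in\R^{p\times n}$ with $\|\bC'\|\le1$, and all $\theta>0$ with $e^{-\Gamma_j}\theta^{-j}\le n^{-4}$:
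\[
\prod_{i=j+1}^{j+p}\sigma_i\big(\bO_m(\bA/\theta,\bC')\big)\le n^{5p}e^{-\Gamma_j}\theta^{-j}.
\]
\end{lem}

\begin{lem}\label{lem:volume}
Let $D_k=\pi_{pk}(\bO_k)$, so that $D_1=1$. With high probability, $D_{k+1}\ge n^{-O(p)}e^{-\Gamma_{pk}}D_k$ for all $k\ge1$ with $pk\le j_*$.
\end{lem}

The third lemma controls the range of the output at all times. Let $\rho$ be the spectral radius of $\bA$, and let
\[
\ell=\left\lfloor\min\left\{\sqrt{n\log n/v},\ n/(4L)\right\}\right\rfloor ,
\]
where the first term is infinite if $v=0$.

\begin{lem}\label{lem:growth}
With high probability, $\rho\ge n^{-O(1/\ell)}$ and
\[
n^{-O(1)}\rho^t\le\|\bC\bA^t\|\le n^{O(1+t/\ell)}\qquad\text{for all }t\ge0.
\]
\end{lem}

Convergence of the spectral radius in such ensembles is known from work on the single ring theorem \cite{GZ,BG}. We need the rate stated here, on both sides, and prove it directly.

\subsection{Results for Stochastic Models}

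For $s\ge2$, write
\begin{equation}
G=\frac{\Gamma_s}{p},\qquad \Delta=\sqrt{G\log n}+\log n,\qquad \kappa=\min\left\{1,\sqrt{\frac{\log n}{G}}\right\}, \label{eq:G}
\end{equation}
with $\kappa=1$ if $G=0$. The following is our main result.

\begin{thm}\label{thm:main}
Let $s=2K$ and assume $(H_s)$. With high probability, the following hold.
\begin{enumerate}
\item Every set $\cT\subset\mathbb{Z}_+$ satisfies $\mu_K(\cT)\le e^{-G+O(\Delta)}$.
\item If $\cT\supset\{0,\dots,m-1\}$ and $pm\ge(2+\kappa)K+3p$, then $\mu_K(\cT)\ge e^{-G-O(\Delta)}$.
\item For every $\bC'\in\R^{p\times n}$, possibly depending on $\bA$, every subspace of dimension $2K$ contains a unit vector $\bx$ such that
\[
\|\bC'\bA^t\bx\|\le e^{-G+O(\Delta)}\|\bC'\|\,\|\bA^t\|\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{thm}

By Lemma \ref{lem:means}, $G=\Theta(vK^2/(pn))$. So the best margin is $n^{-O(1)}$ exactly when $vK^2=O(pn\log n)$. If $G/\log n\to\infty$, then $\log(1/\mu_K(\mathbb{Z}_+))=(1+o(1))G$, and the first $(2+o(1))K$ scalar measurements already attain this exponent. Part 3 shows that designing the sensors and the basis does not improve the exponent, when errors are measured against $\|\bC'\|\,\|\bA^t\|$.

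\begin{rem}
Multiplying $\bC$ on the left by an invertible matrix changes $N_{\cT}$ by at most the condition number of that matrix. The theorem therefore also holds for rotationally invariant $\bC$ with condition number $n^{O(1)}$.
\end{rem}

Theorem \ref{thm:main} follows from the next lemma, which identifies a weakly observed subspace and a well observed one. The lemma is proved in Section \ref{sub:subspaces} and the theorem in Section \ref{sub:main}.

\begin{lem}\label{lem:subspaces}
Assume $(H_s)$ and put
\[
h=\left\lceil\frac{\kappa s}{8Lp}\right\rceil,\qquad m=\lceil s/p\rceil+2h,\qquad d=p(m-h).
\]
There is an isotropic subspace $F$ of dimension $d$ such that, with high probability, the following hold.
\begin{enumerate}
\item For every $\bC'\in\R^{p\times n}$ there is a subspace $E$ of codimension at most $s-1$ such that
\[
\|\bC'\bA^t\bx\|\le e^{-G+O(\Delta)}\|\bC'\|\,\|\bA^t\|\,\|\bx\|\qquad(\bx\in E,\ t\ge0).
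\]
For $\bC'=\bC$, one also has $N_{\mathbb{Z}_+}(\bx)\le e^{-G+O(\Delta)}\|\bx\|$ on $E$.
\item Every $\bx\in\R^n$ satisfies $\|\bm{\Pi}_F\bx\|\le e^{G+O(\Delta)}N_{\{0,\dots,m-1\}}(\bx)$.
\end{enumerate}
\end{lem}

For Gaussian dynamics the exponent has a closed form.

\begin{cor}\label{cor:gauss}
Fix $\delta>0$. Let $\bA$ have independent standard Gaussian entries, let $2K=\alpha n$ with $\alpha\le1-\delta$, and let $p/n$ be sufficiently small in terms of $\delta$. Then the conclusions of Theorem \ref{thm:main} hold with high probability, with constants depending on $\delta$, and
\[
G=\frac{n}{2p}\big(\alpha+(1-\alpha)\log(1-\alpha)\big)+O(\log n)=(1+O(\alpha))\frac{K^2}{pn}+O(\log n).
\]
\end{cor}
\begin{IEEEproof}
See Section \ref{sub:gauss}.
\end{IEEEproof}

The decoder behind part 2 of Theorem \ref{thm:main} searches over all supports. We now turn to $\ell_1$-minimization, and allow states that have small components besides their $K$ large ones. Let $\tail_K(\bx)$ be the $\ell_1$-distance from $\bx$ to the $K$-sparse vectors. For a given $\varepsilon>0$, a decoder has \emph{amplification} $\Lambda$ if its output satisfies
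\begin{equation}
\|\hat{\bx}-\bx_0\|\le\frac{\tail_K(\bx_0)}{\sqrt K}+\Lambda\varepsilon \label{eq:stable}
\end{equation}
for all $\bx_0\in\R^n$ and all errors allowed in (\ref{eq:system}).

\begin{cor}\label{cor:l1}
Let $1\le K\le n$ and $r=K\log(en/K)$. There is an absolute constant $c_1$ such that, if $(H_s)$ holds with $s=\lceil c_1r\rceil$, then the following hold with high probability.
\begin{enumerate}
\item For some $m=O(1+r/p)$, the convex program
\[
\min\|\bx\|_1\quad\text{subject to}\quad\|\bC\bA^t\bx-\bm{y}_t\|\le\varepsilon\|\bC\bA^t\|\quad(0\le t<m)
\]
has an amplification with $\log\Lambda=O\big(vr^2/(pn)+\log n\big)$.
\item Every decoder satisfying (\ref{eq:stable}), with any observation times, has $\log\Lambda\ge\Omega\big(vr^2/(pn)\big)-O(\log n)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Section \ref{sub:l1}.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

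\subsection{Proof of Proposition \ref{prop:rate}}\label{sub:rate}

Let $\bm{W}=\bO_m^T\bO_m$. Write $w_i$ and $w_i'$ for the eigenvalues of $\bm{W}$ and $\bA^T\bm{W}\bA$ in decreasing order. We may assume that $j+p\le n$ and $w_{j+p}>0$, since otherwise the left side vanishes. Submultiplicativity of $\pi_j$ gives
\begin{equation}
\prod_{i\le j}w_i'\le\pi_j(\bA)^2\prod_{i\le j}w_i. \label{eq:horn}
\end{equation}
On the other hand, $\bA^T\bm{W}\bA\succeq\bm{W}-\bC^T\bC$. The matrix $\bC^T\bC$ has norm at most $1$ and rank at most $p$. Weyl's inequalities therefore give both
\[
w_i'\ge w_i-1\qquad\text{and}\qquad w_i'\ge w_{i+p}.
\]
Let $q$ be the number of indices $i\le j$ with $w_i>2n$. Use the first inequality for $i\le q$ and the second for $q<i\le j$. Since $(1-1/(2n))^q\ge1/2$, we obtain
\[
\prod_{i\le j}w_i'\ \ge\ \frac12\prod_{i\le q}w_i\prod_{i=q+p+1}^{j+p}w_i\ =\ \frac12\,\frac{\prod_{i\le j+p}w_i}{w_{q+1}\cdots w_{q+p}} .
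\]
If $q=j$, this and (\ref{eq:horn}) give $\pi_j(\bA)^2\ge1/2$, contrary to the hypothesis. Hence $q<j$ and $w_{q+1}\le2n$. The product $w_{q+1}\cdots w_{q+p}$ is then at most $(2n)^p$, and comparison with (\ref{eq:horn}) proves the proposition.

\subsection{Proof of Proposition \ref{prop:kalman}}\label{sub:kalman}

The map $\bm{X}\mapsto n^{-2}\bI+\bm{Z}\bm{X}(\bI+\bm{X})^{-1}\bm{Z}^T$ is continuous. It preserves the compact convex set of symmetric matrices with $n^{-2}\bI\preceq\bm{X}\preceq n^{-2}\bI+\bm{Z}\bm{Z}^T$. By Brouwer's theorem it has a fixed point $\bm{X}$. Put $\bm{Y}=\bI+\bm{X}$ and $\bm{P}=\bm{X}\bm{Y}^{-1}=\bI-\bm{Y}^{-1}$, so that
\begin{equation}
\bm{X}=n^{-2}\bI+\bm{Z}\bm{P}\bm{Z}^T. \label{eq:riccati}
\end{equation}
Let $\bm{T}=\bm{P}^{1/2}$. Since $(n^2+1)^{-1}\bI\preceq\bm{P}\preceq\bI$, its condition number is at most $2n$. By (\ref{eq:riccati}),
\[
(\bm{T}^{-1}\bm{Z}\bm{T})(\bm{T}^{-1}\bm{Z}\bm{T})^T\preceq\bm{P}^{-1/2}\bm{X}\bm{P}^{-1/2}=\bm{Y}.
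\]
All eigenvalues of $\bm{Y}$ are at least $1$, so $\pi_j(\bm{T}^{-1}\bm{Z}\bm{T})^2\le\det\bm{Y}$.

For $|z|=1$, expanding both sides and using (\ref{eq:riccati}) shows that
\[
(\bI-z\bm{Z})(\bI-z\bm{Z})^*+n^{-2}\bI=(\bm{Y}-z\bm{Z})\bm{Y}^{-1}(\bm{Y}-z\bm{Z})^*.
\]
The determinant of the right side is $\det\bm{Y}\cdot|\det(\bI-z\bm{Y}^{-1}\bm{Z})|^2$. The polynomial $\det(\bI-z\bm{Y}^{-1}\bm{Z})$ has constant term $1$. By Parseval's identity, its mean square on the unit circle is at least $1$. This proves the proposition.

\subsection{Proof of Lemma \ref{lem:upper}}\label{sub:upper}

We first bound the minors of $\bI-zR\bA$, where $R>0$ and $|z|=1$. For the full determinant, second moments of this kind are well known; see \cite{FK}.

The squares of the $i\times i$ minors of $\bA$ sum to $e_i$. By invariance under permutations of rows and of columns, each such minor has second moment $M_i/\binom ni$. Minors with different row sets are uncorrelated, because the sign of one row can be changed without changing the distribution of $\bA$. For row and column sets $I$ and $J$ of equal size,
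\[
\det(\bI-zR\bA)_{I,J}=\sum_{S\subset I\cap J}\pm(zR)^{|I\setminus S|}\det\bA_{I\setminus S,\,J\setminus S}.
\]
The row sets $I\setminus S$ are distinct, and at most $\binom ni$ of them have size $i$. Hence
\begin{equation}
\E\left|\det(\bI-zR\bA)_{I,J}\right|^2\le\sum_{i=0}^nR^{2i}M_i. \label{eq:minor}
\end{equation}

Fix $j$ and take $R^2=M_{j-1}/M_j$. By log-concavity, the sum in (\ref{eq:minor}) is at most $(n+1)R^{2j}M_j$. For any square matrix $\bm{H}$, the Cauchy--Binet formula gives
\[
\det(\bm{H}\bm{H}^*+n^{-2}\bI)=\sum_{k=0}^nn^{-2k}\sum_{|I|=|J|=n-k}|\det\bm{H}_{I,J}|^2 .
\]
Moreover, $\sum_kn^{-2k}\binom nk^2\le e^2$. For $\bm{Z}=R\bA$, the right side in Proposition \ref{prop:kalman} therefore has expectation at most $e^2(n+1)R^{2j}M_j$. By Markov's inequality, with probability at least $1-n^{-4}$ there is a $\bm{T}$ of condition number at most $2n$ such that
\[
\pi_j(\bm{T}^{-1}\bA\bm{T})\le n^3e^{-\Gamma_j}.
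\]
With high probability such a $\bm{T}$ exists for every $j\le j_*$. This event depends only on $\bA$.

Given $\theta$ and $\bC'$, put $\tilde{\bA}=\bm{T}^{-1}\bA\bm{T}/\theta$ and $\tilde{\bC}=\bC'\bm{T}/\|\bm{T}\|$. Then $\pi_j(\tilde{\bA})\le n^3e^{-\Gamma_j}\theta^{-j}\le1/2$, and
\[
\bO_m(\bA/\theta,\bC')=\|\bm{T}\|\,\bO_m(\tilde{\bA},\tilde{\bC})\,\bm{T}^{-1}.
\]
By Proposition \ref{prop:rate}, the product in the lemma is at most $\sqrt2\,(2n)^{3p/2}n^3e^{-\Gamma_j}\theta^{-j}$. This proves the lemma.

\subsection{Proof of Lemma \ref{lem:volume}}\label{sub:volume}

A common rotation of $\bA$ and $\bC$ does not change $D_k$. We may thus assume that $\bA^T=\bQ\bS$, with $\bQ$ uniform on the orthogonal group and independent of $\bC$. Let $X_k$ be the row space of $\bO_k$ and let $Z_k=\bQ\bS X_k$, with $X_0=Z_0=\{\bm{0}\}$. Then $X_{k+1}=X_1+Z_k$.

We claim that, for $pk\le j_*$, the subspace $Z_k$ is isotropic of dimension $pk$ and independent of $\bC$. We reveal $\bQ$ in stages, as in the Hessenberg reduction of invariant random matrices \cite{KN}. Assume the claim for $k-1$. Then $X_k=X_1+Z_{k-1}$ is isotropic of dimension $pk$. Since $\bS$ has rank at least $pk$, it is almost surely injective on $X_k$.

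Condition on $\bC$ and on the successive restrictions of $\bQ$ to $\bS X_1\subset\dots\subset\bS X_{k-1}$. These data determine $X_k$. Given the data, $\bQ$ is a uniformly distributed isometry from $(\bS X_{k-1})^\perp$ onto $Z_{k-1}^\perp$. So $Z_k$ is the sum of $Z_{k-1}$ and a uniformly distributed $p$-dimensional subspace of $Z_{k-1}^\perp$. This conditional law depends only on $Z_{k-1}$, which proves the claim.

For a subspace $X$, let $J(X)$ be the product of the singular values of $\bS$ restricted to $X$. Let $\beta_k$ be the product of the singular values of $\bm{\Pi}_{Z_k^\perp}$ restricted to $X_1$. The columns of $\bO_{k+1}^T$ are those of $\bQ\bS\bO_k^T$ together with those of $\bC^T$. Computing their volume as base times height gives
\[
D_{k+1}=D_k\,J(X_k)\,\beta_k .
\]
We have $\dim Z_k^\perp-p\ge n/(3L)$. By Lemma \ref{lem:angle} with a small constant $\tau$, we get $\beta_k\ge e^{-O(p)}$ with probability at least $1-e^{-n}$.

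It remains to bound $J(X)$ for an isotropic $X$ of dimension $j=pk$. Let $X$ be spanned by the first $j$ columns $\bm{H}$ of a uniform matrix in $SO(n)$. By Cauchy--Binet and symmetry, $\E J(X)^2=\E\det(\bm{H}^T\bS^2\bm{H})=M_j$. Apply Lemma \ref{lem:angle} to $X$ and the span of the coordinates with $a_i\ge1/L$, whose dimension is at least $j+n/(2L)$. This gives a constant $c_0>0$, depending only on $L$, such that $\sigma_j(\bS\bm{H})\ge c_0$ with probability at least $1-e^{-n}$. Define
\[
f=\sum_{i\le j}\log\max\{\sigma_i(\bS\bm{H}),c_0\}.
\]
Then $f\ge\log J(X)$, with equality with probability at least $1-e^{-n}$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $f$ is $O(\sqrt n)$-Lipschitz. By (\ref{eq:conc}),
\[
M_j\le\E e^{2f}\le e^{2\E f+O(1)},\qquad \Pr(f\le\E f-\log n)\le e^{-\Omega(\log^2n)}.
\]
Thus $J(X)\ge n^{-2}e^{-\Gamma_j}$, except with probability $e^{-\Omega(\log^2 n)}$. A union bound over $k$ completes the proof.

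\subsection{Proof of Lemma \ref{lem:growth}}\label{sub:growth}

\emph{The lower bound on $\|\bC\bA^t\|$.} Let $\bm{u}$ be a complex unit eigenvector of $\bA$ whose eigenvalue has modulus $\rho$. Then $\|\bC\bA^t\|\ge\rho^t\|\bC\bm{u}\|$ for all $t$. Apply (\ref{eq:DG}), conditionally on $\bA$, to the larger of the real and imaginary parts of $\bm{u}$. This gives $\|\bC\bm{u}\|\ge n^{-4}$ with high probability.

\emph{The upper bound on $\|\bC\bA^t\|$.} By submultiplicativity, it suffices to show that $\|\bA^t\|\le n^{O(1)}$ for all $t\le\ell$. Write
\[
\mathrm{adj}(\bI-z\bA)=\sum_i\bm{H}_iz^i,\qquad \frac1{\det(\bI-z\bA)}=\sum_t\gamma_tz^t,
\]
so that $\bA^t=\sum_{i\le t}\gamma_{t-i}\bm{H}_i$. The entries of the adjugate are minors. By (\ref{eq:minor}) with $R=1$ and Parseval's identity, $\E\sum_i\|\bm{H}_i\|_F^2\le n^2(n+1)$. By Markov's inequality, it is now enough to prove that $\E\gamma_t^2\le n^3$ for $t\le\ell$.

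The matrix $\bA$ is similar to $\bQ\bS$, where $\bQ=\bm{V}^T\bm{U}$ is uniform. The coefficient $\gamma_t$ is the complete symmetric polynomial of degree $t$ in its eigenvalues. So it is the trace of $f\mapsto f\circ(\bQ\bS)$ on the homogeneous polynomials of degree $t$.

We use the following standard facts about spherical harmonics \cite[Ch.~9]{Faraut}. In $L^2$ of the uniform probability measure on the sphere, this space of polynomials is the orthogonal sum of the spaces $\mathcal{H}_k$ with $0\le k\le t$ and $k\equiv t\pmod 2$. Here $\mathcal{H}_k$ consists of the harmonic homogeneous polynomials of degree $k$, multiplied by $\|\bx\|^{t-k}$. The $\mathcal{H}_k$ are pairwise inequivalent, absolutely irreducible representations of the orthogonal group. An orthonormal basis $(f_{k,i})_i$ of $\mathcal{H}_k$ satisfies $\sum_if_{k,i}(\bx)^2=\|\bx\|^{2t}\dim\mathcal{H}_k$.

Let $\mathcal{S}_k$ be the compression of $f\mapsto f\circ\bS$ to $\mathcal{H}_k$, and let $\bm{u}$ now be uniform on the sphere. Schur orthogonality gives
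\[
\E\gamma_t^2=\sum_k\frac{\|\mathcal{S}_k\|_F^2}{\dim\mathcal{H}_k}
\le\sum_k\frac{\sum_i\E f_{k,i}(\bS\bm{u})^2}{\dim\mathcal{H}_k}
\le(t+1)\,\E\|\bS\bm{u}\|^{2t}.
\]
Put $b_i=a_i-1$, and let $\bm{g}$ be a standard Gaussian vector with direction $\bm{u}$. Jensen's inequality, applied to the average over $\|\bm{g}\|^2$, gives
\[
\E\|\bS\bm{u}\|^{2t}\le\E e^{t\sum_ib_iu_i^2}\le\E e^{(t/n)\sum_ib_ig_i^2}=\prod_i\Big(1-\frac{2tb_i}{n}\Big)^{-1/2}\le e^{2vt^2/n}\le n^2 .
\]
Here we used $t\le\ell$, $\sum_ib_i=0$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. This proves the upper bound.

\emph{The lower bound on $\rho$.} Apply Lemma \ref{lem:volume} to the first row of $\bC$. For a single output, $D_{\ell+1}/D_\ell$ is the distance from the last row of $\bO_{\ell+1}$ to the span of the others, so it is at most $\|\bA^\ell\|$. By Lemma \ref{lem:means}, $\Gamma_\ell=O(\log n)$. Hence there is a deterministic $b=n^{-O(1)}$ such that $\|\bA^\ell\|\ge b$ with high probability. It remains to show that the event
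\begin{equation}
\|\bA^\ell\|\ge b,\qquad\rho^\ell\le bn^{-8} \label{eq:bad}
\end{equation}
has probability at most $n^{-4}$. We perturb $\bA$ by rotations, an idea used for least singular values in \cite{RV}.

On the event (\ref{eq:bad}),
\[
\|\bA^\ell-(\bA^\ell)^T\|_F^2=2\|\bA^\ell\|_F^2-2\tr\bA^{2\ell}\ge2b^2-2n\rho^{2\ell}\ge b^2 .
\]
So, for some $i<k$, the matrix $\bA$ belongs to
\[
\mathcal{B}_{ik}=\left\{\bm{Z}:\ |\tr\bm{Z}^\ell|\le bn^{-7},\ \ |(\bm{Z}^\ell)_{ik}-(\bm{Z}^\ell)_{ki}|\ge b/n\right\}.
\]
Let $\bm{R}_\phi$ be the rotation by $\phi$ in the $(i,k)$ coordinate plane. For any fixed $\bA$, the function $\psi(\phi)=\tr(\bA\bm{R}_\phi)^\ell$ is a real trigonometric polynomial of degree at most $\ell$. Its derivative satisfies
\[
|\psi'(\phi)|=\ell\left|((\bA\bm{R}_\phi)^\ell)_{ik}-((\bA\bm{R}_\phi)^\ell)_{ki}\right| .
\]
Unless it is constant, $\psi$ takes each value at most $2\ell$ times in $[0,2\pi)$. So the integral of $|\psi'|$ over $\{|\psi|\le bn^{-7}\}$ is at most $4\ell bn^{-7}$. Whenever $\bA\bm{R}_\phi\in\mathcal{B}_{ik}$, we have $|\psi|\le bn^{-7}$ and $|\psi'|\ge\ell b/n$. The set of such $\phi$ therefore has length at most $4n^{-6}$. Since $\bA\bm{R}_\phi$ is distributed as $\bA$, averaging over $\phi$ gives $\Pr(\bA\in\mathcal{B}_{ik})\le n^{-6}$. Summing over $i<k$ completes the proof.

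\subsection{Proof of Lemma \ref{lem:subspaces}}\label{sub:subspaces}

We work on the events of Lemmas \ref{lem:upper}, \ref{lem:volume} and \ref{lem:growth}. We use repeatedly that $G=\Theta(vs^2/(pn))$ and that, by the definition of $\ell$,
\begin{equation}
\frac{j\log n}{\ell}=O\Big(\log n+j\sqrt{\frac{v\log n}{n}}\Big)\qquad(0\le j\le n). \label{eq:ell}
\end{equation}

\emph{Part 1.} Let $c_2$ be a large constant depending on $L$. If $G\le c_2\log n$, the assertions hold with $E=\R^n$, once the constant in $O(\Delta)$ is at least $c_2$.

Assume that $G>c_2\log n$. Since $G=O(s/p)$, this forces $s>p$. Put $j=s-p$, and let $\theta=n^{-O(1/\ell)}$ be the lower bound on $\rho$ from Lemma \ref{lem:growth}. Lemma \ref{lem:means} gives $\Gamma_j\ge pG-O(p)$. By (\ref{eq:ell}),
\[
j\log(1/\theta)=O\big(\log n+\sqrt{pG\log n}\big)=O(p\Delta).
\]
Hence $e^{-\Gamma_j}\theta^{-j}\le e^{-p(G-O(\Delta))}$, with a constant independent of $c_2$. For large $c_2$ this is at most $n^{-4}$, so Lemma \ref{lem:upper} applies. For $\|\bC'\|=1$ and every horizon $k$, it gives
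\[
\sigma_s\big(\bO_k(\bA/\theta,\bC')\big)\le e^{-G+O(\Delta)} .
\]
For each $k$ there is thus a subspace of codimension $s-1$ on which
\[
\|\bC'\bA^t\bx\|\le e^{-G+O(\Delta)}\theta^t\|\bx\|
\]
for all $t<k$. By compactness these subspaces have a limit point $E$, on which the inequality holds for all $t$. Finally, $\theta^t\le\rho^t\le\|\bA^t\|$ and $\rho^t\le n^{O(1)}\|\bC\bA^t\|$. This proves both assertions of part 1.

\emph{Part 2.} The definitions of $h$ and $m$, together with $(H_s)$, give
\begin{equation}
s+ph\le d<pm\le s+3p+\frac{\kappa s}{4L}\le j_* . \label{eq:sizes}
\end{equation}
We also have
\begin{equation}
\frac{m\log n}{h}=O(\Delta),\qquad\frac{m\log n}{\ell}=O(\Delta),\qquad\frac{\Gamma_{pm}}{p}\le G+O(\Delta). \label{eq:three}
\end{equation}
The first bound holds because $m/h\le3+8L/\kappa$. The second follows from (\ref{eq:ell}) and $m=O(1+s/p)$. For the third, Lemma \ref{lem:means} and (\ref{eq:sizes}) give
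\[
\frac{\Gamma_{pm}-\Gamma_s}{p}=O\Big(\frac{v(s+p)}{n}\Big(1+\frac{\kappa s}{p}\Big)\Big)=O(1+\kappa G)=O(\Delta).
\]

For $0\le k<m$, define the deficit of the $k$-th group of singular values by
\[
\xi_k=-\Gamma_{pk}-\sum_{i=pk+1}^{pk+p}\log\sigma_i(\bO_m).
\]
By Lemma \ref{lem:volume},
\[
\sum_{k<m}\xi_k=-\log D_m-\sum_{k<m}\Gamma_{pk}\le O(pm\log n).
\]
We next bound the negative deficits. If $\Gamma_{pk}\ge4\log n$, Lemma \ref{lem:upper} with $\theta=1$ gives $\xi_k\ge-5p\log n$. If $\Gamma_{pk}<4\log n$, then $pk=O(\ell)$ by Lemma \ref{lem:means}, so there are $O(1+\ell/p)$ such indices $k$. For these we use $\|\bO_m\|\le n^{O(1+m/\ell)}$ from Lemma \ref{lem:growth}, which gives $\xi_k\ge-O(p(1+m/\ell)\log n)$. The negative parts of all the $\xi_k$ therefore sum to at most
\[
O(pm\log n)+O\Big(\Big(1+\frac\ell p\Big)\frac{pm}{\ell}\log n\Big)=O(pm\log n).
\]
It follows that the positive parts also sum to $O(pm\log n)$. So some $k$ with $m-h\le k<m$ has $\xi_k\le O(pm\log n/h)=O(p\Delta)$. Since $d\le pk$, we conclude from (\ref{eq:three}) that
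\[
\sigma_d(\bO_m)\ge\sigma_{pk+1}(\bO_m)\ge e^{-(\Gamma_{pk}+\xi_k)/p}\ge e^{-G-O(\Delta)} .
\]

Let $F$ be spanned by the first $d$ right singular vectors of $\bO_m$, where a basis of any multiple singular subspace is chosen uniformly at random. For a fixed orthogonal $\bQ$, the pair $(\bQ^T\bA\bQ,\bC\bQ)$ is distributed as $(\bA,\bC)$ and has observability matrix $\bO_m\bQ$. So $F$ is isotropic, as in \cite[Lemma 13]{DY}. Finally,
\[
\sigma_d(\bO_m)\,\|\bm{\Pi}_F\bx\|\le\|\bO_m\bx\|\le\sqrt m\,\max_{t<m}\|\bC\bA^t\|\;N_{\{0,\dots,m-1\}}(\bx).
\]
By Lemma \ref{lem:growth} and (\ref{eq:three}), $\sqrt m\max_{t<m}\|\bC\bA^t\|\le e^{O(\Delta)}$. This proves part 2.

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

A subspace of codimension at most $2K-1$ has a non-zero intersection with every subspace of dimension $2K$. In particular, it contains a $2K$-sparse unit vector. Parts 1 and 3 of the theorem thus follow from part 1 of Lemma \ref{lem:subspaces}.

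For part 2, take $h$, $m$, $d$ and $F$ from Lemma \ref{lem:subspaces}. By (\ref{eq:sizes}), $pm\le(2+\kappa)K+3p$, so it suffices to treat $\cT=\{0,\dots,m-1\}$ for this $m$. Put $\tau=n^{-4d/(d-s)}$. Apply Lemma \ref{lem:angle} to $F$ and each coordinate subspace of dimension $s=2K$. All $2K$-sparse unit vectors satisfy $\|\bm{\Pi}_F\bx\|\ge\tau$, except with probability
\[
\binom ns(100n/d)^{d/2}n^{-4d}\le n^{-2d}.
\]
By (\ref{eq:sizes}), $d/(d-s)\le m/h$. Hence $\tau\ge e^{-O(\Delta)}$ by (\ref{eq:three}). Part 2 of Lemma \ref{lem:subspaces} now gives $\mu_K(\cT)\ge e^{-G-O(\Delta)}$.

\subsection{Proof of Corollary \ref{cor:gauss}}\label{sub:gauss}

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie in $[\sqrt n-\sqrt k-u,\ \sqrt n+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$ \cite[Thm.~II.13]{DS}. Apply this to $\bA$ and to its first $k=\lceil(1-\delta/2)n\rceil$ columns. With high probability, $\sigma_1(\bA)=O(\sqrt n)$ and $\sigma_k(\bA)=\Omega(\sqrt n)$. A chi-square tail bound also gives $\|\bA\|_F^2=n^2(1+O(\log n/n))$ with high probability. After normalization, $(H_{2K})$ therefore holds with $L$ depending only on $\delta$, and Theorem \ref{thm:main} applies conditionally on the singular values.

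Let $\tilde M_j$ be the symmetric means of the squared singular values before normalization, and let $s=2K$. Let $Y$ be the leading $s\times s$ minor of $\bA^T\bA$. Its conditional expectation given the singular values is $\tilde M_s$. By Gram--Schmidt orthogonalization, $Y$ is a product of independent chi-square variables with $n,n-1,\dots,n-s+1$ degrees of freedom. Writing $Y_0=n!/(n-s)!$, we obtain
\[
\E\tilde M_s=Y_0,\qquad \E\tilde M_s^{-1}\le\E Y^{-1}=\prod_{i=0}^{s-1}\frac1{n-i-2}=O(1/Y_0).
\]
By Markov's inequality, $\log\tilde M_s=\log Y_0+O(\log n)$ with high probability. Since $M_s=\tilde M_s/\tilde M_1^s$ and $\tilde M_1=\|\bA\|_F^2/n$, it follows that
\[
\Gamma_s=\frac12\log\frac{n^s(n-s)!}{n!}+O(\log n).
\]
Stirling's formula gives the stated expression.

\subsection{Proof of Corollary \ref{cor:l1}}\label{sub:l1}

\emph{Part 1.} Take $m$, $d$ and $F$ from Lemma \ref{lem:subspaces}. We have $d\ge c_1r$ and $r\ge\max\{K,\log n\}$. For large $c_1$, Theorem \ref{thm:KGG} shows that, with high probability, $\|\bx\|\le\|\bx\|_1/(4\sqrt K)$ for all $\bx\in F^\perp$.

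Let $\bm{z}=\hat{\bx}-\bx_0$ and $\bm{f}=\bm{\Pi}_F\bm{z}$. Both $\hat{\bx}$ and $\bx_0$ are feasible, so Lemma \ref{lem:subspaces} gives $\|\bm{f}\|\le2\varepsilon e^{G+O(\Delta)}$. Since $\bm{z}-\bm{f}\in F^\perp$,
\[
\|\bm{z}\|\le\|\bm{f}\|+\frac{\|\bm{z}-\bm{f}\|_1}{4\sqrt K}\le2\sqrt n\,\|\bm{f}\|+\frac{\|\bm{z}\|_1}{4\sqrt K}.
\]
Let $S$ index the $K$ largest entries of $\bx_0$ in modulus. From $\|\hat{\bx}\|_1\le\|\bx_0\|_1$ we get $\|\bm{z}_{S^c}\|_1\le\|\bm{z}_S\|_1+2\tail_K(\bx_0)$. Hence $\|\bm{z}\|_1\le2\sqrt K\|\bm{z}\|+2\tail_K(\bx_0)$. Substituting this above yields
\[
\|\bm{z}\|\le\frac{\tail_K(\bx_0)}{\sqrt K}+4\sqrt n\,\|\bm{f}\|.
\]
Thus (\ref{eq:stable}) holds with $\log\Lambda\le G+O(\Delta)=O(vr^2/(pn)+\log n)$.

\emph{Part 2.} Applying (\ref{eq:stable}) to $K$-sparse states gives $\Lambda\ge1/\mu_K\ge1$. This settles the case where $K$ is below an absolute constant, since then $vr^2/(pn)=O(1)$.

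For larger $K$, let $s'=\lfloor c_3r\rfloor\ge2$, where $c_3\le1$ is a small absolute constant. Condition $(H_{s'})$ holds because $s'\le s$. Define $G'$ and $\Delta'$ by (\ref{eq:G}) with $s'$ in place of $s$. Lemma \ref{lem:subspaces} gives a subspace $E$ of codimension less than $s'$ on which $N_{\mathbb{Z}_+}(\bx)\le\eta\|\bx\|$, where $\eta=e^{-G'+O(\Delta')}$.

We have $\log(en/s')\ge\log(en/r)\ge\frac12\log(en/K)$, so $\log(en/s')/s'\ge1/(2c_3K)$. For small $c_3$ and large $K$, Theorem \ref{thm:KGG} gives a unit vector $\bx\in E$ with $\|\bx\|_1\le\sqrt K/2$. The two states $\pm(\varepsilon/\eta)\bx$ are both consistent with $\bm{y}_t=\bm{0}$ for all $t$. On one of them, the decoder errs by at least $\varepsilon/\eta$. For both, the first term in (\ref{eq:stable}) is at most $\varepsilon/(2\eta)$. Hence $\Lambda\ge1/(2\eta)$, and
\[
\log\Lambda\ge G'-O(\Delta')\ge G'/2-O(\log n).
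\]
Since $G'=\Theta(vr^2/(pn))$, the corollary follows.

\section{Concluding Remarks}\label{sec:concl}

In the rotationally invariant model, the guarantee of \cite{DY} for exact recovery depends only on the rank of the observability matrix. Under condition $(H_{2K})$, we showed that recovery from inexact observations is governed by a symmetric mean of the squared singular values of $\bA$. Observing more outputs at each instant reduces the exponent in proportion. Observing for longer does not reduce it beyond the error term. For a bounded number of outputs and sparsity proportional to $n$, polynomial accuracy requires $v=O(\log n/n)$. In this regime the concentrated spectrum that \cite{DY} could dispense with becomes necessary.

Our estimates leave an additive error of at least order $\log n$ in the exponent, so they do not identify the power of $n$ when the margin is polynomial. We also do not know whether a polynomial-time decoder attains the exponent $G$ for exactly sparse states. The exponent in Corollary \ref{cor:l1} is larger by a factor of order $\log^2(en/K)$, and we proved that factor necessary only for the stronger guarantee (\ref{eq:stable}).

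Finally, the proofs use a fixed observation matrix and invariance of $\bA$ under separate left and right rotations. They do not cover time-varying sensors, or symmetric ensembles such as the Wishart example in \cite{DY}, which are invariant only under conjugation.

\end{document}
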